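# How Many Mistakes Must a Teacher Allow? An All-or-Nothing Law for Expert Involvement in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that intervenes in imitation learning has two aims: to protect the student during training, and to spare it the compounding error of behavior cloning afterwards. We ask how far these aims are compatible. Consider $N$ training episodes in a $\mu$-recoverable MDP with horizon $H$ and $S$ states per step. We show that the minimax sub-optimality changes abruptly when the reward that the teacher may lose in training crosses $\tilde\Theta(\mu SH)$. Below this level, no method beats the behavior cloning rate $SH^2/N$, even with two actions and free access to the expert's action and Q-values at every visited state. In particular, teachers that intervene whenever the Q-value difference exceeds a small threshold cannot beat it. Above this level, the DAgger rate $\tilde O(\mu SH/N)$ is attainable by a teacher that sees no Q-values and gives labels only by taking control. We also prove that this restriction on labels costs an unavoidable logarithmic factor.

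## 1 Introduction

Imitation Learning (IL) trains a policy from the actions of an expert. Behavior Cloning (BC) uses trajectories driven entirely by the expert. It loses nothing during training, but its sub-optimality is of order $SH^2/N$ in the worst case [1, 3]. DAgger [2] lets the student drive and asks the expert to label the visited states. If a single action loses at most $\mu$ in value, this improves the rate to $\tilde O(\mu SH/N)$ [4]. The price is that the student makes real mistakes during training.

Liu et al. [5] propose a teacher that stands between these two methods. Their algorithm, AdapMen, hands control to the expert when the student's Q-value falls short of the expert's by more than a threshold $p$, and it stores only the intervened steps. They show that each training episode loses at most $pH$, and they study when the student also avoids compounding error. Their teacher deliberately ignores some errors. This suggests a question about every possible teacher:

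> How much must a teacher let the student lose in training, if the student is to do better than behavior cloning?

One might expect a gradual trade-off, in which a fraction of DAgger's mistakes buys a comparable fraction of its benefit. We show that there is none, beyond logarithmic factors. A version of DAgger with no protection at all loses at most $\mu SH$ in total. Any method that guarantees a loss smaller than this by a factor of order $\log^2(H/\mu)$ has the worst-case sub-optimality of BC.

We then show that a total loss of $\tilde O(\mu SH)$ is enough even when, as in AdapMen's buffer, a label is obtained only by executing it. This does not follow from the analysis of DAgger, because a takeover prevents the mistake whose consequences the student needs to see. Table 1 summarizes the results.

| Labels | Total training loss | Sub-optimality | Source |
|---|---|---|---|
| Expert trajectories | $0$ | $\tilde\Theta(SH^2/N)$ | [3, 4] |
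| Queries | unrestricted | $\tilde\Theta(\mu SH/N)$ | [4] |
| Queries and Q-values | $\le c\mu SH/\log^2(H/\mu)$ | $\Omega(SH^2/N)$ | Corollary 5.2 |
| Takeovers only | $O(\mu SH\log^2(SH))$ | $O(\mu SH\log^2(SH)/N)$ | Theorem 6.1 |

*Table 1: Worst-case guarantees under $\mu$-recoverability. All sub-optimalities are capped at $H$, and $c$ is an absolute constant.*

## 2 Related Work

**Imitation Learning.** The closest work is that of Rajaraman et al. [4]. They prove that $\tilde\Theta(\mu SH/N)$ is the optimal rate with queries, and that learners restricted to expert trajectories suffer $\Omega(SH^2/N)$ even under recoverability. We extend their lower bound from no interaction to arbitrary interaction with almost the full training loss of DAgger. We extend their upper bound from queries to takeovers. Foster et al. [6] show that interaction does not improve on BC in the worst case over general policy classes, so we work in the tabular setting, where it does. Other work counts individual annotations [7, 8] or studies the representational benefits of interaction [9]. These results do not constrain the reward lost in training.

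**Human-in-the-loop.** SafeDAgger [10], HG-DAgger [11] and EnsembleDAgger [12] use interventions to make training safer. DART [13] injects noise so that the expert demonstrates recoveries. Besides AdapMen, thresholds on the Q-value difference serve as the intervention model in [14, 15], where the intervention is used as a reward signal. We know of no earlier lower bound on the training loss needed to improve on BC.

**Techniques.** Our hard instance starts with a rarely visited state, as in [3], and a mistake there leads off the expert's support, as in [4]. Its dyadic intervals resemble those used in adaptive online learning [16]. Our teacher mixes expert and student by coin flips, as in [1, 2]. Its use of two samples is in the spirit of classical symmetrization, and its geometrically increasing probabilities resemble those of private partition selection [17].

## 3 Background

An MDP has disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, each with at most $S$ states, a finite action set $\mathcal A$, and rewards in $[0,1]$. An episode visits one state in each layer. Write $\mathcal S$ for the union of the layers and $J(\pi)$ for the expected return of $\pi$.

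An *instance* is an MDP together with a deterministic expert $\pi^*$, whose value functions are $V^*$ and $Q^*$. It is *$\mu$-recoverable* if $V^*(s)-Q^*(s,a)\le\mu$ for all $s$ and $a$. Throughout, $\mu\ge1$. We write $Q^*(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q^*(s,a)$ and $x_+=\max\{x,0\}$.

**Lemma 3.1 (Policy difference [18]).** For every policy $\pi$,
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{h=1}^H\big[V^*(s_h)-Q^*(s_h,a_h)\big].$$

## 4 Teacher-Student Interaction Model

A *method* runs $N$ adaptively chosen training episodes in an unknown instance. It then outputs a policy $\hat\pi$ that acts without the expert. Its *sub-optimality* and *teaching cost* are
$$\mathcal E=J(\pi^*)-\mathbb E J(\hat\pi),\qquad R=NJ(\pi^*)-\mathbb E[\text{total reward in training}].$$
Both expectations include the method's own randomness. In our lower bounds, $\hat\pi$ may be randomized and depend on the history.

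We consider two kinds of method.

- A **query method** sees $\pi^*(s)$ and $Q^*(s,\cdot)$ at every visited state $s$, and then executes any action.
- A **takeover method** chooses at each state between acting itself and handing that step to the expert. It sees only states, rewards and executed actions.

Every takeover method can be simulated by a query method. We prove the main lower bound for query methods and the upper bound for takeover methods, so both bounds apply to both models.

A **threshold teacher** is a query method of the following form. At each step the student proposes a distribution $\pi(\cdot|s)$. The expert acts if
$$D_Q=V^*(s)-Q^*(s,\pi)>p,$$
and the student acts otherwise. We allow any learning rule for the student, and we allow $p$ to be retuned at every step. AdapMen is an example.

## 5 Analysis

We begin with the sub-optimality forced by a small teaching cost. All proofs are in the appendices.

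**Theorem 5.1.** Let $\mu,\ell,N\ge1$, $S\ge63\ell$ and $H\ge120\mu\ell2^\ell$ be integers. There is a finite family of $\mu$-recoverable instances with two actions for which the following holds, with $R$ and $\mathcal E$ averaged over the family. Every query method satisfies
$$R\le\frac{\mu SH}{36000\,\ell^2}\quad\Longrightarrow\quad \mathcal E\ge\frac{\mu\ell2^\ell}{256}\min\Big\{1,\frac{SH}{N}\Big\}.$$

The largest admissible $\ell$ gives the rate of BC.

**Corollary 5.2.** Let $\mu$ be an integer, $H\ge240\mu$, $\Lambda=\log_2(H/\mu)$ and $S\ge63\Lambda$. If a query method has $R\le\mu SH/(36000\Lambda^2)$ on every $\mu$-recoverable instance with two actions, then on one such instance
$$\mathcal E\ge2^{-17}\min\{H,\ SH^2/N\}.$$

**Remark 1.** Consider the version of DAgger that memorizes labels, never intervenes, and outputs a uniformly random iterate. It errs at most once per state, so $R\le\mu SH$ and $\mathcal E\le\mu SH/N$. For $N\ge SH$ and enough states, Theorem 5.1 says that dividing this cost by a large factor $x$ multiplies the sub-optimality by $2^{\Omega(\sqrt x)}$, until the rate of BC is reached.

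**Remark 2.** In the hard instance, one mistake starts a detour that continues for as long as the student keeps making mistakes. Detours that start at nearby times gradually merge, so a few well-taught stretches could catch all of them. However, a stretch shared by many detours can be reached only after proportionally many mistakes. The teacher therefore gains nothing by concentrating its effort.

Threshold teachers fall on the wrong side of this bound unless their threshold is close to the largest possible Q-value difference.

**Corollary 5.3.** Let $\mu,H,S$ be as in Corollary 5.2. For every threshold teacher whose thresholds always satisfy $p\le\mu/(3000\Lambda^2)$, there is a $\mu$-recoverable instance with $\mathcal E\ge2^{-17}\min\{H,SH^2/N\}$.

**Remark 3.** For $\mu=1$, any larger threshold makes the term $pH$ in the guarantees of [5] at least $H/(3000\Lambda^2)$. Corollary 5.3 is consistent with [5, Corollary 5.2], which assumes that $D_Q$ has a tail on the scale of the optimization error. It does show that the first bound of [5, Theorem 5.3], namely $\tilde O(pH+\delta SH^2/N)$ with $\delta$ the intervention frequency, cannot hold as stated. With $p=0$, our instances have $\delta\le S/N$. That bound would then decay as $N^{-2}$, whereas the sub-optimality is $\Omega(N^{-1})$.

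## 6 Implementation with Takeovers

We now construct a takeover method that attains the DAgger rate. Fix any initial Markov policy $\pi_0$ for the student. For $g:\mathcal S\to[0,1]$, let $\pi^g$ be the policy that follows the expert at $s$ with probability $g(s)$, and follows $\pi_0$ otherwise.

### 6.1 The choice of intervention probability

The teacher can run any $\pi^g$, but the student can follow the expert only at states that have been labeled. Our aim is to keep $g(s)$ below the probability that $s$ gets a label, up to a negligible error. We start $g(s)$ near zero and double it after every few visits.

Marginal probabilities alone are not enough, because a takeover at one state changes which states are labeled later. We therefore use two streams of episodes. *Scouting* episodes determine $g$, and *recording* episodes supply the labels. At the end, the student discards some labels at random, so that those it keeps behave like the teacher's independent coins.

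**Algorithm 1.** Set $n=\lfloor N/3\rfloor$ and $L=\lceil\log_2(16SH^2)\rceil$.

1. Let the expert drive $n$ episodes. Let $K$ be the set of visited states, and store their labels.
2. For $t=1,\dots,n$:
   - For $s\notin K$, let $c_t(s)$ be the number of earlier scouting episodes that visited $s$. Define its *stage* $j_t(s)=\min\{L,\lfloor c_t(s)/(6L)\rfloor\}$, and set $g_t(s)=2^{j_t(s)-L}$. Set $g_t=1$ on $K$.
   - Run one scouting episode and one recording episode independently, both with $\pi^{g_t}$.
3. Let $Y_t(s)$ indicate that recording episode $t$ visited $s$. Compute
$$\lambda(s)=1-\prod_{t:\,Y_t(s)=1}\big(1-g_t(s)\big).$$
4. Draw $\tau$ uniformly from $\{1,\dots,n\}$. For each $s\notin K$ labeled in a recording episode, independently keep the label with probability $\min\{1,g_\tau(s)/\lambda(s)\}$.
5. Let $\hat K$ consist of $K$ and the states whose labels were kept. Output the policy $\hat\pi$ that uses the stored label on $\hat K$ and $\pi_0$ elsewhere.

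The expert drives the $N-3n$ leftover episodes. The algorithm uses neither rewards nor Q-values, and it does not need to know $\mu$. Whenever it calls the expert at a state labeled earlier, the stored action can be replayed instead. Thus at most $SH$ actual takeovers are needed.

### 6.2 Theoretical guarantee

**Theorem 6.1.** For $N\ge3$, on every $\mu$-recoverable instance, Algorithm 1 satisfies
$$R\le12\mu L^2SH,\qquad \mathcal E\le\frac{35\mu L^2SH}{N}.$$

Together with Corollary 5.2, this places the transition at $R=\tilde\Theta(\mu SH)$ in both models.

Following the idea of [5], we can replace recoverability by a tail condition. Here the scale of the tail need not shrink with $N$. Let $D(s)=V^*(s)-Q^*(s,\pi_0)$, and let $P$ be the law of $D(s)$ at a uniformly random step of a uniformly random scouting episode.

**Corollary 6.2.** If $P(D>x)\le2e^{-x/\sigma}$ for all $x\ge0$, then Algorithm 1 has $\mathcal E=\tilde O((1+\sigma)SH/N)$.

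Finally, takeovers cannot match queries to within a constant factor.

**Proposition 6.3.** Let $H\ge4N(8N)^N$, $S=3$ and $|\mathcal A|\ge N+8H$. Every takeover method has $\mathcal E\ge H/2$ on some $1$-recoverable instance.

Queries give $\mathcal E\le3H/N$ in this setting. Taking $N$ as large as the proposition allows shows that the factor $L^2$ in the bound on $\mathcal E$ cannot be replaced by $o(\log H/\log\log H)$.

## 7 Conclusion

In the worst case, a teacher must accept nearly all of the training loss of unprotected DAgger in order to improve on behavior cloning. Once it accepts that loss, takeovers alone give the optimal rate up to logarithms. The exact powers of the logarithms remain open. The results concern tabular instances with deterministic experts, and they charge for every episode. They do not cover learners that have a free simulator.

## Appendix A: Proofs of Section 5

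### A.1 The hard family

Set
$$k=10\ell,\quad B=\Big\lfloor\frac{H}{4\mu k}\Big\rfloor,\quad m_0=\Big\lfloor\frac S3\Big\rfloor,\quad m=\Big\lfloor\frac S{12\ell}\Big\rfloor,\quad W=Bk\mu m_0,\quad \gamma=\min\Big\{1,\frac W{2N}\Big\}.$$
The assumptions of Theorem 5.1 give
$$B\ge3\cdot2^\ell,\qquad B\ge\frac{H}{50\mu\ell},\qquad m\ge\frac S{15\ell},\qquad \frac{SH}{20}\le W\le\frac{SH}{12}.\tag{1}$$

**Time and rewards.** A *round* consists of $2\mu$ steps, and a *block* consists of $k$ rounds. An episode has blocks $0,\dots,2B-1$. Any remaining steps are idle and pay nothing.

A round contains at most one *question state*, in one of its first $\mu$ steps. Those $\mu$ steps pay nothing. Each of the last $\mu$ steps pays $1$, unless the round had a question and it was answered wrongly.

Each question state $s$ has a right answer $\theta(s)\in\{0,1\}$, which is the expert's action. At all other states the two actions have the same effect, and the expert plays $0$. The family consists of all choices of $\theta$, so under the average over the family the answers are independent fair bits.

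**Routes.** A *dyadic interval of level $i$* is a set of blocks $\{j2^i,\dots,(j+1)2^i-1\}$. For $0\le b<B$, the *route of $b$* is a sequence of consecutive dyadic intervals, beginning with $I_1=\{b+1\}$. Suppose $I_r$ has level $i<\ell$ and ends just before block $x$. Then $I_{r+1}$ starts at $x$. It has level $i+1$ if $2^{i+1}$ divides $x$, and level $i$ otherwise. The route ends with its first interval of level $\ell$.

**Lemma A.1.** Every route has fewer than $3\cdot2^\ell$ blocks and fits within the episode. Each dyadic interval $I$ lies on the routes of at most $3|I|$ values of $b$.

*Proof.* If $x$ is divisible by $2^i$ but not by $2^{i+1}$, then $x+2^i$ is divisible by $2^{i+1}$. So each level occurs at most twice on a route. A route therefore has at most $2(2^\ell-1)+2^\ell$ blocks, and it fits by (1). At most $2(2^i-1)+2^i$ blocks precede an interval $I$ of level $i$ on a route. This leaves fewer than $3|I|$ possible values of $b$. ∎

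**Transitions.** With probability $1-\gamma$, an episode has no questions. Otherwise it has an *entry question*, chosen uniformly from $W$ states. These are $m_0$ types at each of the $Bk\mu$ eligible steps in blocks $0,\dots,B-1$. After a right answer there are no more questions.

After a wrong answer in block $b$, the episode waits until that block ends. It then starts a *detour* along the route of $b$. Each round of a detour has one question, whose step and type are uniform over the $\mu$ eligible steps and $m$ types. The detour ends when a whole block passes without a wrong answer, or when the route ends. There are no questions afterwards.

**States.** During a detour, the state records the current level and a flag showing whether the current block has had a wrong answer. The level and the time determine the current interval and its successor. A detour question state consists of a level, a flag and a type, so each layer has at most $2(\ell+1)m\le S/3$ of them. Each layer also has at most $m_0\le S/3$ entry question states.

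Every other state records a mode and a status.

- The mode is "before entry", "waiting", "finished", or a level and a flag.
- The status of the round's question is "not asked", "right" or "wrong".

This takes at most $3(2\ell+5)\le S/3$ states per layer. Questions are generated step by step, using their conditional probabilities given that they have not yet appeared. These probabilities depend only on the time and the recorded state. The construction is therefore an MDP with at most $S$ states per layer.

The expert never answers wrongly, from any state. Hence $V^*$ does not depend on $\theta$, and the instance is $\mu$-recoverable. Moreover,
$$\text{the return of any episode}=J(\pi^*)-\mu\cdot(\text{number of wrong answers}).\tag{2}$$

Let $\mathcal T$ be the training transcript, including the method's randomness. All observations at a state $s$, including its Q-values and the transition out of it, depend on $\theta$ only through $\theta(s)$. Consequently, given $\mathcal T$, the answers at unvisited question states are still independent fair bits.

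### A.2 Proof of Theorem 5.1

Let $n_I$ be the number of training episodes whose detour begins the interval $I$. Call $I$ *rehearsed* if $n_I>\mu m/2$.

**Lemma A.2.** Suppose $R\le\mu SH/(36000\ell^2)$. Let $X$ be the number of $b\in\{0,\dots,B-1\}$ whose route contains a rehearsed interval. Then $\mathbb EX\le B/4$.

*Proof.* Consider an episode that begins exactly the intervals $I_1,\dots,I_r$, where $r\ge1$. It answered the entry question wrongly, and it gave a wrong answer in every block of $I_1,\dots,I_{r-1}$. So it gave at least $1+\sum_{j<r}|I_j|$ wrong answers. Since $|I_1|=1$ and $|I_{j+1}|\le2|I_j|$,
$$\sum_{j\le r}|I_j|\le2\Big(1+\sum_{j<r}|I_j|\Big).$$
Summing over episodes and using (2) gives $\mathbb E\sum_In_I|I|\le2R/\mu$. By Lemma A.1,
$$X\le3\sum_{I\text{ rehearsed}}|I|\le\frac6{\mu m}\sum_In_I|I|.$$
Thus $\mathbb EX\le12R/(\mu^2m)$. By (1), $mB\ge SH/(750\mu\ell^2)$, and so $\mathbb EX/B\le12\cdot750/36000=1/4$. ∎

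*Proof of Theorem 5.1.* Run $\hat\pi$ for one test episode, and condition on this episode having an entry question. That question is uniform over the $W$ entry states and independent of $\mathcal T$. In particular, its block $b$ is uniform.

Training visits at most $N\gamma\le W/2$ entry states in expectation. Let $G$ be the event that the test entry state was not visited in training and that the route of $b$ has no rehearsed interval. By Lemma A.2,
$$\Pr(G)\ge1-\tfrac12-\tfrac14=\tfrac14.$$
Fix $\mathcal T$ and an entry state for which $G$ holds. The entry answer is wrong with probability $1/2$. Condition on this as well.

Consider a round of the detour in an interval $I$, and condition on the test history before that round. Its question is uniform over $\mu m$ states, namely those in the round with the current level and flag. A training episode visits at most one of these states, and only if it begins $I$. Since $I$ is not rehearsed, at least half of them were not visited in training.

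At an unvisited state, the right answer is a fair bit independent of $\mathcal T$ and of the test history, which involves only earlier layers. Hence each detour question is answered wrongly with conditional probability at least $1/4$.

A block of the detour therefore has no wrong answer with conditional probability at most $(3/4)^{10\ell}\le16^{-\ell}$. By Lemma A.1 and a union bound, the detour ends early with probability at most $3\cdot2^\ell16^{-\ell}<1/2$.

The last interval of the route has $k2^\ell$ rounds. The detour reaches each of them with probability at least $1/2$, and the answer is then wrong with probability at least $1/4$. Removing the conditioning and using (2),
$$\mathcal E\ge\mu\cdot\gamma\cdot\frac14\cdot\frac12\cdot\frac{k2^\ell}{8}=\frac{10}{64}\,\gamma\mu\ell2^\ell.$$
By (1), $\gamma\ge\frac1{40}\min\{1,SH/N\}$, which completes the proof. ∎

### A.3 Proofs of Corollaries 5.2 and 5.3

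*Proof of Corollary 5.2.* Take the largest integer $\ell\ge1$ with $120\mu\ell2^\ell\le H$. Then $\ell\le\Lambda$, so Theorem 5.1 applies. Maximality and the inequality $(\ell+1)2^{\ell+1}\le4\ell2^\ell$ give $\mu\ell2^\ell>H/480$. Finally, $256\cdot480<2^{17}$, and some member of the family is at least as hard as the average. ∎

*Proof of Corollary 5.3.* Use the same $\ell$, and put $x=1/(3000\Lambda^2)$. At a question state, $D_Q$ equals $\mu$ times the probability that the student answers wrongly. Under the teacher, each answer is therefore wrong with conditional probability at most $x$.

An episode answers an entry question wrongly with probability at most $\gamma x$. Each detour block contains at most $kx\le1/2$ wrong answers in conditional expectation, so the detour survives the block with conditional probability at most $kx$. The expected number of wrong answers per episode is thus at most
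$$\gamma x\sum_{j\ge0}(kx)^j\le2\gamma x.$$
By (1) and (2),
$$R\le2N\gamma\mu x\le W\mu x\le\frac{\mu SH}{36000\Lambda^2}$$
on every member of the family. Conclude as in Corollary 5.2. ∎

For Remark 3, note that when $p=0$ no detour occurs in training. The intervention frequency is then at most $\gamma/H\le S/N$.

## Appendix B: Proofs of Section 6

### B.1 Proof of Theorem 6.1 and Corollary 6.2

We first bound the loss of the teaching policies. We then show that the student reproduces a random one of them.

**Lemma B.1.** For every $u\ge0$,
$$\sum_{t=1}^n\mathbb E\big[J(\pi^*)-J(\pi^{g_t})\big]\le6uL^2SH+nH\,\mathbb E_P(D-u)_+.$$

*Proof.* By Lemma 3.1, the left side is the expected sum of $(1-g_t(s))D(s)$ over all steps of all scouting episodes. Each term is at most
$$u\,\mathbb I\{g_t(s)<1\}+(D(s)-u)_+.$$
A state reaches stage $L$ after $6L^2$ scouting visits, and from then on $g_t(s)=1$. So the indicators sum to at most $6L^2SH$. ∎

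**Lemma B.2.** For every $s\notin K$,
$$\mathbb E\big[(g_\tau(s)-\lambda(s))_+\mid K\big]\le2^{1-L}.$$

*Proof.* Condition on $K$. Let $X_t$ and $Y_t$ indicate visits to $s$ by the scouting and recording episodes of iteration $t$. Given the past, they are independent Bernoulli variables with a common mean $d$. Hence
$$\mathbb E\big[(3/2)^{X_t}(1/2)^{Y_t}\mid\text{past}\big]=(1+d/2)(1-d/2)\le1.$$
For $0\le j<L$, let $T_j=\{t:j_t(s)=j\}$. Membership of $t$ in $T_j$ is decided before iteration $t$. Therefore
$$Z_j=\prod_{t\in T_j}(3/2)^{X_t}(1/2)^{Y_t}\qquad\text{satisfies}\qquad\mathbb EZ_j\le1.$$
Call stage $j$ *bad* if $\sum_{T_j}X_t=6L$ and $\sum_{T_j}Y_t<L$. In that case $Z_j\ge(3/2)^{6L}2^{-L}\ge4^L$. By Markov's inequality, some stage is bad with probability at most $L4^{-L}\le2^{-L}$.

Suppose that no stage is bad, and write $j=j_\tau(s)$ and $g=g_\tau(s)$. If $j=0$, then $g=2^{-L}$. If $j\ge1$, then stage $j-1$ was completed. So $s$ had at least $L\ge4$ recording visits with takeover probability $g/2$, and
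$$\lambda(s)\ge1-(1-g/2)^L.$$
For $1\le j<L$ we have $g\le1/2$, which gives $\lambda(s)\ge1-e^{-2g}\ge g$. For $j=L$ we get $\lambda(s)\ge1-2^{-L}$. In every case $(g-\lambda(s))_+\le2^{-L}$. Adding the probability of a bad stage proves the lemma. ∎

Let $\mathcal F$ be generated by the episodes of step 1, all scouting episodes, and $\tau$.

**Lemma B.3.** Using additional randomness, one can define $\xi:\mathcal S\to\{0,1\}$ with $\xi=1$ on $\hat K$ such that:

1. Given $\mathcal F$, the variables $\xi(s)$ are independent, with means $g_\tau(s)$.
2. $\Pr(\xi\ne\mathbb I_{\hat K}\mid K)\le1/H$.

*Proof.* Put $\xi=1$ on $\hat K$. For $s\notin\hat K$, use a fresh coin to put $\xi(s)=1$ with probability
$$\frac{(g_\tau(s)-\lambda(s))_+}{1-\lambda(s)},$$
read as $0$ when $\lambda(s)=1$.

The functions $g_1,\dots,g_n$ are determined by $\mathcal F$, and the recording episodes do not influence $\mathcal F$. So, given $\mathcal F$, the recording episodes are independent runs of fixed policies. We may therefore reveal them all together, one layer at a time.

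Let $\mathcal G_h$ be generated by:

- $\mathcal F$;
- the states of the recording episodes in layers $1,\dots,h$;
- their takeover coins, the coins of step 4, and the fresh coins, in layers $1,\dots,h-1$.

Then $\mathcal G_h$ determines $\xi$ on the earlier layers and $\lambda$ on layer $h$.

Given $\mathcal G_h$, the coins in layer $h$ are independent, and different states use different coins. A state $s\in\mathcal S_h\setminus K$ receives a recorded label with conditional probability exactly $\lambda(s)$. It therefore enters $\hat K$ with probability $\min\{\lambda(s),g_\tau(s)\}$. It stays outside $\hat K$ and has $\xi(s)=1$ with probability $(g_\tau(s)-\lambda(s))_+$. These two probabilities sum to $g_\tau(s)$.

Thus, given $\mathcal G_h$, the values of $\xi$ on layer $h$ are independent with means $g_\tau(s)$. These means are determined by $\mathcal F$, so induction on $h$ proves the first claim. By Lemma B.2 and a union bound,
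$$\Pr(\xi\ne\mathbb I_{\hat K}\mid K)\le SH\,2^{1-L}\le1/H.\qquad∎$$

*Proof of Theorem 6.1 and Corollary 6.2.* An episode visits each state at most once, so $J(\pi^g)$ is affine in each coordinate of $g$. The first part of Lemma B.3 gives
$$\mathbb E[J(\pi^\xi)\mid\mathcal F]=J(\pi^{g_\tau}).\tag{3}$$

Let $f(K)$ be the probability that a fresh expert trajectory visits a state outside $K$. If $d^*(s)$ is the probability that the expert visits $s$, then
$$\mathbb Ef(K)\le\sum_sd^*(s)(1-d^*(s))^n\le SH/n.$$
Both $\pi^\xi$ and $\hat\pi$ follow the expert on $K$. Their trajectories can be coupled to agree until they first leave $K$, and the two policies are identical if $\xi=\mathbb I_{\hat K}$. Hence
$$|J(\pi^\xi)-J(\hat\pi)|\le Hf(K)\,\mathbb I\{\xi\ne\mathbb I_{\hat K}\}.$$
By the second part of Lemma B.3, the right side has expectation at most $SH/n$. Combining this with (3) and Lemma B.1 gives, for every $u\ge0$,
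$$\mathcal E\le\frac{(6uL^2+1)SH}{n}+H\,\mathbb E_P(D-u)_+.\tag{4}$$

Under $\mu$-recoverability, take $u=\mu$, so that the last term vanishes. Since $n\ge N/5$ and $\mu\ge1$, we obtain $\mathcal E\le35\mu L^2SH/N$. The episodes driven by the expert cost nothing, and each $\pi^{g_t}$ is run twice. Lemma B.1 therefore gives $R\le12\mu L^2SH$.

For Corollary 6.2, take $u=\sigma\ln n$ in (4). The tail condition gives $\mathbb E_P(D-u)_+\le2\sigma/n$, and the claim follows. ∎

### B.2 Proof of Proposition 6.3

Put $q=1/(8N)$. Layer $h$ has states $u_h,v_h,z_h$. The states $z_h$ form an absorbing chain that pays $1$ at every step. At $u_h$ and $v_h$, the expert's action pays $1$ and all other actions pay $0$. The expert's actions at these states are independent and uniform on $\mathcal A$.

In each layer, an independent fair coin secretly marks one of $u_h,v_h$ as *rare*. An episode that has not been absorbed arrives at the rare state with probability $q$, and at the other state with probability $1-q$. It is absorbed exactly when it executes the expert's action at a rare state. The expert earns $1$ at every step from every state, so $J(\pi^*)=H$ and the instance is $1$-recoverable.

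Call $u_h$ or $v_h$ *known* if the expert's action was executed there in training. Let $U$ be the number of layers containing a known state. Each episode executes the expert's action at a rare state at most once. So at most $N$ rare states become known.

Fix $h$, and consider the first execution of the expert's action at $u_h$ or $v_h$, if there is one. Stop the transcript just before the resulting transition. Up to this moment, the secret coin of layer $h$ has affected the transcript only through at most $N$ arrivals in that layer. The posterior probability that the current state is rare is therefore at least
$$\frac{q^N}{q^N+(1-q)^N}\ge q^N.$$
Summing over layers gives $q^N\,\mathbb EU\le N$, and hence $\mathbb EU\le N(8N)^N\le H/4$.

Now run $\hat\pi$, and condition on the transcript and the secret coins. At a state $u_h$ or $v_h$ that is not known, the expert's action is uniform over the actions not yet tried there. There are at least $|\mathcal A|-N\ge8H$ of these. So the test episode executes the expert's action at some such state with probability at most $1/8$. It visits a known rare state with probability at most $Nq=1/8$.

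If neither event occurs, the episode is never absorbed and earns at most $U$. Therefore
$$\mathbb EJ(\hat\pi)\le H/4+\mathbb EU\le H/2.$$
This bound is an average over the instances, so some instance has $\mathcal E\ge H/2$. ∎
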